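# The Cost of Repeated Variables in the Inference of Unions of Tree Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unions of $k$ tree pattern languages are inferred from positive data by computing a minimal union that contains the sample. We ask how much of the cost is due to repeated variables. For $m$ trees with at most $n$ nodes, time $\tilde O(n^km)$ suffices without repeated variables and $\tilde O(n^{2k-1}m)$ suffices with them. We show by a reduction from clique detection that the exponent does nearly double. Under the combinatorial clique conjecture, the best exponent of a combinatorial algorithm is exactly $3$ for two patterns, and at least $\max(\lfloor 3k/2\rfloor,\ 2k-1-2\lceil\sqrt k\rceil)$ for $k$ patterns. The same lower bound holds unconditionally for monotone circuits that recognize minimality. In contrast, the worst-case number of mind changes is $\Theta(n^k)$ with or without repeated variables.

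## 1 Introduction

A learner that sees only positive examples, and keeps its guess until it is contradicted, must never guess too much. For single tree patterns, the safe guess is Plotkin's least generalization [12]. For unions, it is a minimal union containing the examples. For instance, the trees

$$max(1,2,2),\quad max(0,1,1),\quad max(2,1,2),\quad max(1,0,1)$$

have the uninformative least generalization $max(X,Y,Z)$, whereas

$$\{max(X,Y,Y),\ max(X,Y,X)\}$$

defines a minimal union of two languages. All the information in this pair lies in its repeated variables.

Arimura, Shinohara and Otsuki [3] found a minimal union of two tree pattern languages in polynomial time, and later treated any fixed number $k$ of languages [4, 5]. The algorithm of [3] searches the maximal patterns that contain one example and omit another. These have two shapes: $O(n)$ single paths, and $O(n^2)$ forks whose two ends carry the same variable. In this paper we ask whether this square is a real cost of inference. For $k=1$ it is not, since a least generalization finds all repetitions at once by sorting. We know of no earlier lower bound on the exponent for any fixed $k\ge2$.

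We show that one sample of trees of size $O(v^t)$ can encode the search for a clique of size $s_kt$ in a graph on $v$ vertices, where

$$s_k=\max\bigl(\lfloor 3k/2\rfloor,\ 2k-1-2\lceil\sqrt k\rceil\bigr).$$

The upper bound on the exponent is $2k-1$, which equals $s_k$ for $k=2$. Without repeated variables the upper bound is $k$, which is less than $s_k$ for every $k\ge2$. For the related problem of covering a sample while omitting one given tree, the reduction reaches $2k-1$ for every $k$.

The reductions are unconditional and also apply to hypergraphs. This matters because several standard hypotheses, including the strong exponential time hypothesis and the unrestricted clique and hyperclique hypotheses, were reported refuted in 2026 (see [6, 15]). We use none of them. We draw consequences from the clique conjecture for combinatorial algorithms, which to our knowledge remains open, and from a theorem of Alon and Boppana [2].

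As in the reduction of Abboud, Backurs and Vassilevska Williams [1], we group the vertices of a clique into blocks. A fork chooses two positions of a tree, and we want it to choose one block from each of two lists. There are two obstacles.

First, an example cannot test both ends of a fork freely. We recover the hidden end from the other forks by an erasure code, in the spirit of batch codes [8].

Second, equality is transitive, so positive examples cannot directly stop a fork from putting both ends in the same list. Karthik and Manurangsi [9] used codes against an analogous difficulty in the closest pair problem. We need a different property of a code, and prove that $2\lceil\sqrt k\rceil$ linear checks provide it.

Finally, we show that the square does not affect the number of mind changes, which is $\Theta(n^k)$ in the worst case for every consistent and conservative learner of the class.

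## 2 Preliminaries

We fix $k\ge2$ and a finite ranked alphabet $\Sigma$ containing a constant and a functor of arity at least two. As in [3], we assume $\sharp\Sigma>k$, where $\sharp$ denotes cardinality. We fix ground trees $\tau_0,\dots,\tau_k$ with distinct root labels. Implied constants may depend on all fixed parameters, and $\tilde O$ hides polylogarithmic factors.

### 2.1 Tree Pattern Languages

A *pattern* is a term over $\Sigma$ and variables, and a *tree* is a ground term. A pattern is *linear* if no variable occurs twice. We write $L(p)$ for the set of ground instances of $p$, and $L(P)=\bigcup_{p\in P}L(p)$. If $\sharp P\le k$, we call $L(P)$ a *$k$-union*.

For a nonempty finite set $S$ of trees, the least generalization $lg(S)$ defines the least pattern language containing $S$ [12]. It consists of the common top part of the trees, with one variable for each distinct tuple of subtrees below that part. It is computable in near-linear time by sorting these tuples. Making all its variable occurrences distinct gives the least linear generalization.

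A *labeled path* records the functors and argument numbers passed on the way from the root to a node. An *atom* is a nonempty set of trees of one of the following kinds.

1. A *path atom* $(\pi,f)$ consists of the trees that have the labeled path $\pi$ with the functor $f$ at its end.
2. A *fork atom* $(\pi,\pi')$ consists of the trees that have the two incomparable labeled paths $\pi,\pi'$ with equal subtrees at their ends.

These are the two shapes in [3, Lemma 7]. Every atom is a pattern language. Every pattern language is an intersection of atoms, and path atoms suffice for a linear pattern. Hence, if $w\notin L(p)$, some atom contains $L(p)$ and omits $w$. A tree with $n$ nodes lies in $n$ path atoms and $O(n^2)$ fork atoms.

### 2.2 Inference and Minimal Unions

An inference machine reads an enumeration of a $k$-union, and after each example guesses a set of at most $k$ patterns. It *identifies* the class if its guesses always converge to a correct one. It is *consistent* if each guess contains the examples read so far. It is *conservative* if it changes its guess only on an example outside that guess.

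**Definition 1.** Let $S$ be a *sample*, that is, a nonempty finite set of trees.

- $\mathrm{MINL}_k$ is the problem of finding a $k$-union that is minimal under inclusion among those containing $S$.
- $\mathrm{SEP}_k$ is the problem of deciding whether some $k$-union contains $S$ and omits a given tree $w$.

Let $m$ be the number of input trees and $n$ their maximum size. An algorithm has *exponent* $e\ge1$ if it runs in time $\tilde O(n^em^c)$ for some constant $c$.

An algorithm for $\mathrm{MINL}_k$ yields a consistent and conservative machine that identifies the class [3, 13]. The converse is standard.

**Proposition 1.** *Every guess of a consistent and conservative machine that identifies the $k$-unions is minimal for the examples read so far.*

*Proof.* Suppose that a strictly smaller $k$-union $L$ contains the examples. Continue the input to an enumeration of $L$. The machine never changes its guess, so it fails on $L$. □

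Thus lower bounds on the exponent of $\mathrm{MINL}_k$ apply to the update time of every such machine. The same holds for linear patterns.

### 2.3 Cliques and Orthogonal Vectors

A *$q$-clique* in an $h$-uniform hypergraph is a set of $q$ vertices all of whose $h$-subsets are edges. We write $v$ for the number of vertices.

The *combinatorial clique conjecture* says that for no $q\ge3$ and $\varepsilon>0$ does a combinatorial algorithm detect $q$-cliques in graphs in time $O(v^{q-\varepsilon})$; see [1]. As usual, "combinatorial" is an informal restriction that excludes methods such as fast matrix multiplication. For circuits of binary AND and OR gates, the corresponding statement is a theorem.

**Theorem 2.** (Alon and Boppana [2]) *For fixed $q\ge3$, monotone circuits that detect $q$-cliques in graphs have size $\Omega((v/\log v)^q)$.*

The *$k$-OV problem* asks whether one can choose a vector from each of $k$ lists of $n$ vectors in $\{0,1\}^d$ so that their coordinatewise product is zero. The *$k$-OV conjecture* says that this cannot be decided in time $n^{k-\varepsilon}d^{O(1)}$ for any $\varepsilon>0$; see [14, Conjecture 6].

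## 3 The Time Needed for Inference

In this section we prove the upper bounds, translate a covering problem on tables into samples, and derive the main theorem. The tables themselves are constructed in Section 4.

### 3.1 Small Test Sets

An *assignment* for a pattern maps its variables into $\{\tau_0,\dots,\tau_k\}$. The following observation comes from the proof of [3, Theorem 3].

**Lemma 3.** *Let $\Theta$ be a nonempty set of assignments for $p$. If no variable is constant on $\Theta$, and no two variables coincide on $\Theta$, then $lg\{\theta(p):\theta\in\Theta\}=p$ up to renaming.*

*Proof.* The instances agree at the functor positions of $p$. At each variable position, two of them have different root labels. Distinct variables give distinct tuples of subtrees. □

The proof in [3] uses all assignments. We need a much smaller set.

**Lemma 4.** *For a pattern $p$ of size $n$, one can compute in time $\tilde O(n)$ a set $T(p)\subseteq L(p)$ of $O(\log^{2k}(n+1))$ trees of size $O(n)$ with the following property. If $T(p)\subseteq L(Q)$ and $\sharp Q\le k$, then $L(p)\subseteq L(q)$ for some $q\in Q$.*

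*Proof.* Name the variables by distinct binary strings of length $\max(2k,\lceil\log_2n\rceil)$. For every set of $2k$ bit positions, take all assignments in which the value of a variable depends only on those bits of its name. Let $T(p)$ consist of the resulting instances. Any $2k$ names are distinguished by $2k$ positions. So every assignment agrees with one of the chosen assignments on any prescribed set of at most $2k$ variables.

Suppose that no $q\in Q$ satisfies $L(p)\subseteq L(q)$. By Lemma 3, for each $q$ the assignments with $\theta(p)\in L(q)$, if there are any, all satisfy one equation. This equation has the form $\theta(x)=\tau_j$, or $\theta(x)=\theta(y)$ with $x\ne y$.

Each such equation holds for a fraction $1/(k+1)$ of all assignments, so some assignment violates all of them. They mention at most $2k$ variables, so a chosen assignment also violates all of them. Hence $T(p)\not\subseteq L(Q)$. □

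In particular, a pattern language contained in a $k$-union is contained in one of its members. This is the *compactness* of [3].

### 3.2 Finding a Minimal Union

The upper bounds use the method of dividing and tightening from [3, 4, 5]. We give the details in order to determine the exponent. Let $R$ and $N$ be finite sets of trees.

**Algorithm 1.** $\mathrm{COVER}(R,N,j)$ looks for at most $j$ patterns that together contain $R$, none of which contains all of $N$.

1. If $R=\emptyset$, return $\emptyset$.
2. If $N\not\subseteq L(lg(R))$, return $\{lg(R)\}$.
3. If $j=1$, fail.
4. Choose $w\in R$. For each atom $a$ with $w\in a$ and $N\not\subseteq a$, call $\mathrm{COVER}(R-a,N,j-1)$. If a call succeeds, return its result together with the pattern for $a$. If none succeeds, fail.

In any solution, the pattern containing $w$ omits a tree of $N$, and it can be enlarged to an atom that omits the same tree. So the procedure is correct. It makes $O(n^{2j-2})$ calls. Testing an atom on all trees, or performing Step 2, takes time $\tilde O(nm)$. The total is $\tilde O(n^{2j-1}m)$. With path atoms and linear generalizations it is $\tilde O(n^jm)$.

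**Proposition 5.** *$\mathrm{MINL}_k$ and $\mathrm{SEP}_k$ are solvable in time $\tilde O(n^{2k-1}m)$. For linear patterns they are solvable in time $\tilde O(n^km)$.*

*Proof.* The call $\mathrm{COVER}(S,\{w\},k)$ solves $\mathrm{SEP}_k$.

For $\mathrm{MINL}_k$, start with $P=\{lg(S)\}$. We maintain that $S\subseteq L(P)$, that each $p\in P$ has a nonempty private set $S_p=S-L(P-\{p\})$, and that $p=lg(S_p)$.

Suppose that $\mathrm{COVER}(S_p,S_p,k-\sharp P+1)$ returns a set $Q$ for some $p$. Delete members of $Q$ until all are needed to cover $S_p$, and replace each remaining $q$ by $lg(S_p\cap L(q))$. Then $\sharp Q\ge2$ and $L(Q)\subseteq L(p)$. After $p$ is replaced by $Q$, all private sets are still nonempty.

Now replace each pattern in turn by the least generalization of its current private set. The sample stays covered and private sets only grow, so one pass restores the invariant. Since $\sharp P$ increases, there are fewer than $k$ such rounds.

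When all the calls fail, let $S\subseteq L(Q)\subseteq L(P)$ with $\sharp Q\le k$. By compactness, assign each $q\in Q$ to some $p\in P$ with $L(q)\subseteq L(p)$. The patterns assigned to $p$ cover $S_p$. So each $p$ receives at least one pattern, and hence at most $k-\sharp P+1$. Since the call for $p$ failed, one of them contains $S_p$, and therefore $L(p)$. Thus $L(Q)=L(P)$. □

### 3.3 From Tables to Samples

**Definition 2.** A *table* has a set of columns partitioned into $A_1,B_1,\dots,A_k,B_k$, and a list of rows. Each row is a coloring of the columns. We call $A_i\cup B_i$ the $i$-th *group*, and $A_i,B_i$ its *sides*. For each group, the list must include a row that gives one color to that group and a private color to every other column.

A pair of distinct columns *covers* a row if the row gives them the same color. A *cover* is a set of at most $k$ pairs that together cover all rows. The required rows force a cover to have exactly one pair in each group. A pair is *cross* if it meets both sides of its group. A *cross cover* consists of cross pairs.

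Take a linear pattern $u$ with one variable for each column, of size proportional to the number of columns. It can be built from a functor of arity at least two and a constant.

For a nonempty set $R$ of rows, obtain $u_R$ from $u$ by identifying the columns that have the same color in every row of $R$. Write $u_\rho$ for $u_{\{\rho\}}$. The *sample of the table* is

$$S=\bigcup_\rho T(u_\rho)\subseteq L(u).$$

Let $w_0$ be the instance of $u$ with $\tau_0$ in all $A$-columns and $\tau_1$ in all $B$-columns.

**Lemma 6.**

1. *If the table has a cover, some $k$-union $L$ satisfies $S\subseteq L\subsetneq L(u)$. Otherwise every $k$-union containing $S$ contains $L(u)$.*
2. *The table has a cross cover if and only if some $k$-union contains $S$ and omits $w_0$.*

*Proof.* Given a cover, form one pattern for each pair by identifying its two variables in $u$. The union of their languages contains $S$, and it is a proper subset of $L(u)$ by compactness. It omits $w_0$ if the cover is cross.

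Conversely, let $S\subseteq L(P)$ with $\sharp P\le k$. For $p\in P$, put $R(p)=\{\rho:L(u_\rho)\subseteq L(p)\}$. By Lemma 4, every row belongs to some $R(p)$. We claim that

$$L(u_{R(p)})\subseteq L(p)\qquad\text{whenever }R(p)\ne\emptyset.$$

Consider the assignments for $u_{R(p)}$ obtained by choosing a row of $R(p)$ and assigning trees $\tau_j$ to its colors. All resulting instances lie in $L(p)$. No variable is constant on these assignments, and any two variables are separated by one of them. So Lemma 3 proves the claim.

If $L(u)\not\subseteq L(P)$, each $u_{R(p)}$ therefore identifies some pair of columns. One such pair for each $p$ with $R(p)\neq\emptyset$ gives a cover. If $w_0\notin L(P)$, each $u_{R(p)}$ identifies an $A$-column with a $B$-column, and we obtain a cross cover. □

Consequently, any minimal $k$-union for $S$ decides whether the table has a cover: it contains $T(u)$ exactly when there is none.

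### 3.4 Lower Bounds

Let $2\le h\le k$. We consider three cases, in which $s$ is assumed to be positive.

| Case | Problem | Uniformity | $s$ |
|---|---|---|---|
| (a) | $\mathrm{SEP}_k$ | $h$ | $2k-h+1$ |
| (b) | $\mathrm{MINL}_k$ | $h=2$ | $\lfloor 3k/2\rfloor$ |
| (c) | $\mathrm{MINL}_k$ | $h$ | $2k-h+1-2\lceil\sqrt k\rceil$ |

The next proposition is proved in Section 4.

**Proposition 7.** *Fix one of the cases and $t\ge h$. From an $h$-uniform hypergraph $\Gamma$ on $v$ vertices, one can construct in time $\tilde O(v^{t+kh})$ a table with $O(v^t)$ columns and $O(v^{kh})$ rows such that:*

1. *it has a cross cover if and only if $\Gamma$ has an $st$-clique;*
2. *in cases (b) and (c), every cover is cross;*
3. *the columns and the possible rows depend only on $v$, and each possible row is either always present or present exactly when one specified $h$-set is not an edge.*

This gives our main result.

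**Theorem 8.** *In each of the three cases, suppose that the problem has an algorithm with exponent $e$. Then there is a constant $c'$ such that, for every fixed $t\ge h$, $st$-cliques in $h$-uniform hypergraphs can be detected in time $O(v^{et+c'})$. The reduction is deterministic and combinatorial, and calls the algorithm once.*

*Proof.* The sample of the table in Proposition 7 has $n=O(v^t)$ and $m=\tilde O(v^{kh})$, and it is computed in time $\tilde O(v^{t+kh})$. By Lemma 6, one call decides whether $\Gamma$ has an $st$-clique. The call takes time $\tilde O(n^em^c)=\tilde O(v^{et+khc})$. □

**Corollary 9.** *Under the combinatorial clique conjecture, the best exponent of a combinatorial algorithm is exactly $2k-1$ for $\mathrm{SEP}_k$, and lies between $s_k$ and $2k-1$ for $\mathrm{MINL}_k$. For $\mathrm{MINL}_2$ it is exactly $3$.*

*Proof.* Take $h=2$. If $e<s$, then $et+c'<st-1$ for large $t$. The upper bounds are in Proposition 5. □

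For a finite set $X\subseteq L(u)$, consider the Boolean function that takes a subset $S\subseteq X$, given by its characteristic vector, and tells whether $L(u)$ is a minimal $k$-union for $S$. We call it the *minimality function* of $(X,u)$. It is monotone, since further examples only remove competitors.

**Corollary 10.** *For every $\varepsilon>0$ and infinitely many $n$, there are a linear pattern $u$ and a set $X\subseteq L(u)$ of at most $n^\varepsilon$ trees of size at most $n$ whose minimality function needs monotone circuits of size $n^{s_k}/(\log n)^{O(1)}$. If only unions of linear patterns compete, size $O(n^k(\sharp X)^{k+1})$ always suffices.*

*Proof.* Use case (b) or (c) with $h=2$, $s=s_k$ and $t$ large. Let $X$ be the sample for the graph without edges. Then $\sharp X=\tilde O(v^{2k})$, and we may take $n=\Theta(v^t)$.

By Proposition 7(3), the sample for any graph is a subset of $X$, and each of its membership bits is constant or an OR of non-edge indicators. On this sample, the minimality function equals $1$ exactly when the graph has no $st$-clique. Compose a monotone circuit for the function with these ORs and take its De Morgan dual. The result is a monotone circuit for $st$-clique with $\tilde O(v^{2k})$ additional gates. Now apply Theorem 2.

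For linear patterns, $L(u)$ fails to be minimal exactly when $S$ is covered by at most $k$ path atoms, none of which contains $L(u)$. In one direction, enlarge the patterns to atoms. In the other, intersect the atoms with $L(u)$ and use compactness. At most $n\,\sharp X$ path atoms meet $X$. For each choice of at most $k$ eligible atoms, write a clause saying that $S$ has a tree outside them. The conjunction of these clauses has the stated size. □

For completeness, the familiar hitting set argument of [11] shows that the bound for linear patterns is also tight.

**Proposition 11.** *Under the $k$-OV conjecture, no algorithm for $\mathrm{MINL}_k$ has exponent less than $k$, either for linear or for arbitrary patterns.*

*Proof.* Let $u$ be a linear pattern with one variable for each input vector. Consider the following $k+d$ sets of variables: the $k$ lists and, for each coordinate, the vectors that are zero there. The instance has a solution exactly when $k$ variables meet all these sets. For each such set $\rho$, obtain $p_\rho$ by substituting $\tau_0$ for its variables in $u$. Put $S=\bigcup_\rho T(p_\rho)$.

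If $k$ variables meet all the sets, substitute $\tau_0$ for each of them separately. This gives $k$ linear patterns whose union contains $S$ and is properly contained in $L(u)$.

Otherwise, let a $k$-union contain $S$. By Lemma 4, one of its patterns contains $L(p_\rho)$ for all $\rho$ in a nonempty family with no common variable. By Lemma 3, that pattern contains $L(u)$.

So any minimal union decides the instance, and $S$ consists of $\tilde O(d)$ trees of size $O(n)$. □

## 4 Constructing the Tables

In this section we prove Proposition 7. Let $K$ be a finite field of characteristic two with $\sharp K\ge k$. It will be chosen large enough in terms of $k$ alone. Let $\mathrm{Tr}:K\to GF(2)$ be the trace. Recall that every additive map $K^k\to GF(2)$ has the form $x\mapsto\mathrm{Tr}(\sum_iy_ix_i)$ for a unique $y\in K^k$.

Every side $A_i$ and $B_i$ will be a copy of a space $V=K^M$. A choice of one cross pair in each group is written $(\alpha,\beta)\in V^k\times V^k$.

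### 4.1 Excluding Pairs within a Side

A row covered by all pairs in $A_i\times B_i$ is also covered by all pairs inside $A_i$. To exclude the latter, we must give up some choices of cross pairs. We do so by imposing a few linear equations.

**Definition 3.** A $K$-subspace $D\subseteq K^k$ is *splitting* if for every nonzero $\delta\in K^k$ there is $y\in D$ such that the products $y_i\delta_i$ are not all zero, and every nonzero product has trace $1$.

**Example 1.** The space $K^1$ is splitting. So is the line spanned by $(1,1)$ in $K^2$, because any two nonzero additive maps $K\to GF(2)$ take the value $1$ at a common point. Direct sums of splitting spaces are splitting: choose $y$ in a summand on whose coordinates $\delta$ is nonzero.

**Lemma 12.** *Let $D$ be splitting. One can construct $O(M^k)$ rows such that a choice of one pair in each group covers them all if and only if all its pairs are cross and*

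$$\sum_i y_i(\alpha_i+\beta_i)=0\qquad\text{for every }y\in D.\tag{1}$$

*Proof.* We make one row for every choice of

- a nonzero $y\in D$, whose support we call $I$;
- a $K$-linear map $\mu:V\to K$ that depends on at most $k$ coordinates;
- bits $c_i$, for $i\in I$, with $\sum_{i\in I}c_i=1$ in $GF(2)$.

Put $\lambda_i(x)=\mathrm{Tr}(y_i\mu(x))$. For $i\in I$, give the column $x\in A_i$ the color $(i,\lambda_i(x))$, and the column $x\in B_i$ the color $(i,\lambda_i(x)+c_i+1)$. All other columns get private colors.

A pair in a group outside $I$ never covers this row. For $i\in I$, a cross pair fails to cover it exactly when $\lambda_i(\alpha_i+\beta_i)=c_i$. A pair $\{x,x'\}$ within a side fails exactly when $\lambda_i(x+x')=1$, whatever $c_i$ is.

Suppose first that all pairs are cross. If (1) holds, the bits $\lambda_i(\alpha_i+\beta_i)$ have sum $0$. They cannot all equal the $c_i$, so every row is covered. If (1) fails, choose $y$ and a coordinate map $\mu$ with $\sum_iy_i\mu(\alpha_i+\beta_i)\ne0$. Scale $y$ so that this element has trace $1$. The row with $c_i=\lambda_i(\alpha_i+\beta_i)$ is then uncovered.

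Now suppose that the set $F$ of groups whose pair lies within a side is nonempty. For $i\in F$, let $\Delta_i\ne0$ be the sum of the two members of the pair. Choose a nonzero coordinate of each $\Delta_i$. Among the linear maps that depend only on these coordinates, those vanishing at a given $\Delta_i$ form a proper subspace. At most $\sharp K$ proper subspaces cannot cover a vector space over $K$. So some admissible $\mu$ has $\mu(\Delta_i)\ne0$ for all $i\in F$.

Apply Definition 3 with $\delta_i=\mu(\Delta_i)$ on $F$ and $\delta_i=0$ elsewhere. For the resulting $y$, the set $I\cap F$ is nonempty and $\lambda_i(\Delta_i)=1$ on it. Put $c_i=\lambda_i(\alpha_i+\beta_i)$ for $i\in I-F$, and choose the bits on $I\cap F$ to make the sum $1$. No pair covers this row. □

Each dimension of $D$ will cost one unit of the exponent. The next lemma shows that few are needed.

**Lemma 13.** *If $K$ is large enough, $K^k$ has a splitting subspace of dimension at most $2\lceil\sqrt k\rceil$.*

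*Proof.* Put $d=\lceil\sqrt k\rceil$ and $\kappa=\sharp K$. Choose a $2d\times k$ matrix over $K$ uniformly at random. Let $D$ be its row space and $C=D^\perp$ its kernel. Any $j$ given linearly independent vectors all lie in $C$ with probability $\kappa^{-2dj}$.

Given $\delta\in K^k$, call a vector $x$ *binary at $i$* if $x_i\in\{0,\delta_i\}$. Call it *nearly binary* if it is binary at all but at most $d-1$ coordinates. We require two properties.

(i) Every nonzero vector of $C$ has at least $2d$ nonzero coordinates.

(ii) For every $\delta$, the nearly binary vectors of $C$ span a $K$-space of dimension less than $d$.

At most $2^k\kappa^{2d-1}$ vectors have fewer than $2d$ nonzero coordinates. So (i) fails with probability at most $2^k/\kappa$. For each $\delta$ there are at most $3^k\kappa^{d-1}$ nearly binary vectors. So (ii) fails with probability at most

$$\kappa^k\,(3^k\kappa^{d-1})^d\,\kappa^{-2d^2}=3^{kd}\kappa^{k-d^2-d}\le3^{kd}/\kappa.$$

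For large $\kappa$ we can therefore fix a matrix with both properties.

Let $\delta\ne0$ have support $F$. Let $U$ be the span in (ii), and let $E\subseteq U$ be the set of vectors of $C$ that are binary everywhere. Since $\{0,\delta_i\}$ is an additive group, $E$ is a vector space over $GF(2)$. For $x$ binary at $i$, let $\chi_i(x)\in GF(2)$ indicate whether $x_i\ne0$. This map is additive.

**Claim 1.** $\dim_{GF(2)}E<d$, and there is a set $J$ of fewer than $2d$ coordinates such that every vector of $U$ that is binary on $J$ lies in $E$.

Start with $\dim_KU$ coordinates on which projection is injective on $U$. The vectors of $U$ that are binary on these coordinates form a group that contains $E$ and has order at most $2^{\dim_KU}$. While this group is larger than $E$, add a coordinate at which one of its members is not binary. Each addition at least halves the group. Thus $\sharp J\le2\dim_KU<2d$, which proves the claim.

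**Claim 2.** There is a set $Z\subsetneq F$ such that $\sum_{i\in F-Z}\chi_i(x)=0$ for every $x\in C$ that is binary outside $Z$.

By (i), no nonzero vector of $E$ is supported in $J$. Hence the maps $\chi_i$ with $i\in F-J$ span the dual space of $E$. Choosing a basis among them, we find $Z\subseteq F-J$ with $\sharp Z\le\dim_{GF(2)}E<d$ and

$$\sum_{i\in F}\chi_i=\sum_{i\in Z}\chi_i\qquad\text{on }E.$$

If $E=0$, then $Z=\emptyset$. Otherwise $\sharp F\ge2d$ by (i). In both cases $Z\ne F$.

A vector of $C$ that is binary outside $Z$ is nearly binary, so it lies in $U$. It is binary on $J$, so it lies in $E$ by Claim 1. The displayed identity now proves Claim 2.

Finally, let $Y$ be the group of all vectors of $K^k$ that are binary outside $Z$. By Claim 2, the additive map $\sum_{i\in F-Z}\chi_i$ on $Y$ vanishes on $Y\cap C$. So it extends to an additive map on $K^k$ that vanishes on $C$. Write the extension as $x\mapsto\mathrm{Tr}(\sum_iy_ix_i)$. Since $C$ is closed under multiplication by $K$, we have $y\in C^\perp=D$.

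For $i\in Z$, the map vanishes on every multiple of the $i$-th unit vector, so $y_i=0$. For $i\in F-Z$, its value on $\delta_i$ times that unit vector is $1$, so $\mathrm{Tr}(y_i\delta_i)=1$. As $F-Z\ne\emptyset$, the space $D$ is splitting. □

Both $K$ and $D$ depend only on $k$, so the reduction itself uses no randomness.

### 4.2 Reading the Blocks

A *transversal* chooses one of $\alpha_i,\beta_i$ for each $i$. Suppose that we are given a transversal and a subset $X_i$ of each chosen side. Give $X_i$ the color $(i,1)$ and the rest of group $i$ the color $(i,0)$. A choice of cross pairs fails to cover this row exactly when its transversal lies in $X_1\times\dots\times X_k$. We call this a *box row*.

Box rows can express conditions on one transversal. We therefore arrange that any $h$ blocks of the clique can be read from a single transversal.

**Lemma 14.** *In each of the cases (a), (b), (c), there are a subspace $D\subseteq K^k$, a matrix $G$, and linear forms $z_1,\dots,z_s$ on*

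$$\Lambda=\{(\alpha,\beta)\in K^k\times K^k:\ \alpha+\beta\in D^\perp,\ G\beta=0\}$$

*with the following properties.*

1. *The forms are linearly independent.*
2. *Any $h$ or fewer of them are linear combinations, on $\Lambda$, of the coordinates of one transversal.*
3. *In case (a), $D=0$. In the other cases, $D$ is splitting.*

*Proof.* In case (a) take $D=0$, and in case (c) take $D$ from Lemma 13. In both cases, let $G$ be an $(h-1)\times k$ Vandermonde matrix on distinct elements of $K$, so that any $h-1$ of its columns are independent. Then

$$\dim\Lambda\ge2k-\dim D-(h-1)\ge s.$$

Let $z_1,\dots,z_s$ be coordinates that are independent on $\Lambda$.

Consider at most $h$ of them. If all belong to $\alpha$, use the transversal $\alpha$. Otherwise at most $h-1$ belong to $\alpha$. Choose these, and choose $\beta_i$ in every other group. At most $h-1$ coordinates of $\beta$ are missing, and $G\beta=0$ expresses them linearly in terms of the others.

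In case (b), take $G=0$ and arrange the groups in couples. For a couple $(i,j)$, use the line spanned by $(1,1)$ as a summand of $D$. This imposes $\alpha_i+\beta_i=\alpha_j+\beta_j$. Take the three independent forms

$$\alpha_i,\qquad \alpha_j,\qquad \alpha_i+\beta_j=\beta_i+\alpha_j.$$

Any two of them can be read from one of $(\alpha_i,\alpha_j)$, $(\alpha_i,\beta_j)$ and $(\beta_i,\alpha_j)$. If a group $i$ is left over, use the summand $K^1$ and the form $\alpha_i$.

Forms from different summands are read from disjoint sets of groups, so property 2 holds. We have $\lfloor3k/2\rfloor$ forms, and $D$ is splitting by Example 1. □

*Proof of Proposition 7.* Add isolated vertices so that the vertex set is $W=K^b$ for some $b$. This increases $v$ by at most a constant factor. Put $V=W^t$, and write $x[l]\in W$ for the $l$-th component of $x\in V$. The table has $2kv^t$ columns.

Take the objects of Lemma 14. Let $\Lambda_V\subseteq V^k\times V^k$ be the solution set of the equations defining $\Lambda$, applied coordinatewise. The forms $z_j$ extend coordinatewise, and by independence the map

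$$(z_1,\dots,z_s):\Lambda_V\to V^s$$

is onto. Hence the $st$ vertices $z_j[l]$ range over all tuples in $W^{st}$.

Besides the $k$ rows required by Definition 2, the table has three kinds of rows.

1. In cases (b) and (c), include the $O(\log^kv)$ rows of Lemma 12. They force every cover to be cross and to satisfy (1).

2. For each $l\le t$ and each $(w_1,\dots,w_k)\in W^k$ with $Gw\ne0$, include the box row that forbids $\beta_1[l]=w_1,\dots,\beta_k[l]=w_k$. These $O(v^k)$ rows express $G\beta=0$.

3. For each set of $h$ distinct index pairs $(j_1,l_1),\dots,(j_h,l_h)$, fix a transversal from which $z_{j_1},\dots,z_{j_h}$ can be read. On $\Lambda_V$, the vertices $z_{j_1}[l_1],\dots,z_{j_h}[l_h]$ are fixed linear functions of the components $l_1,\dots,l_h$ of the $k$ members of this transversal. These components have at most $v^{kh}$ joint values. For each value whose $h$ resulting vertices do not form an edge, include the box row that forbids it. This includes the values for which two of the vertices coincide.

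A choice of cross pairs covers the rows of the first two kinds exactly when it lies in $\Lambda_V$. A member of $\Lambda_V$ covers the rows of the third kind exactly when its $st$ vertices are distinct and form a clique. Since every tuple of vertices occurs, statement 1 follows.

Statement 2 follows from Lemma 12. Statement 3 and the size and time bounds follow directly from the construction. □

## 5 Counting Mind Changes

A tree can lie in quadratically many fork atoms, but these atoms satisfy many linear relations. This keeps the number of mind changes small. The upper bound below adapts the general position method for set pairs of Lovász [10] and Frankl [7].

**Theorem 15.** *While reading trees with at most $n$ nodes, a consistent and conservative machine changes its guess at most $\binom{2n+k-1}{k}$ times. If it identifies all unions of at most $k$ linear pattern languages, it can be forced to make $\Omega(n^k)$ changes on such trees.*

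*Proof.* Let $P_1,\dots,P_r$ be the guesses that are abandoned, and let $w_i$ be the example on which $P_i$ is abandoned. Then $w_i\notin L(P_i)$, and $w_j\in L(P_i)$ for $j<i$. Enlarge the patterns of $P_i$ to atoms $a_{i1},\dots,a_{ik}$ that omit $w_i$, repeating an atom if necessary.

Take a rational vector space with basis vectors $e_{\pi,f}$ and $e_\pi$, for the finitely many labeled paths involved. Represent a path atom by $e_{\pi,f}$ and a fork atom by $e_\pi-e_{\pi'}$. Write $\hat a$ for the vector of an atom $a$.

Let $X_j$ be the span of the vectors of all atoms containing $w_j$. Path atoms contribute at most $n$ dimensions and fork atoms at most $n-1$, so $\dim X_j\le2n-1$. Moreover, $\hat a\in X_j$ if and only if $w_j\in a$. For path atoms this is immediate. For fork atoms it holds because equality of subtrees is an equivalence relation on the nodes of $w_j$.

A generic linear map $\Phi$ to $\mathbb Q^{2n}$ is injective on each of the finitely many spaces $X_i+\mathbb Q\hat a_{il}$. So for each $i$ we can choose a linear form $\xi_i$ on $\mathbb Q^{2n}$ that vanishes on $\Phi(X_i)$ and at none of $\Phi(\hat a_{i1}),\dots,\Phi(\hat a_{ik})$. Define

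$$F_i(\xi)=\prod_{l=1}^k\xi(\Phi(\hat a_{il})).$$

Then $F_i(\xi_i)\ne0$, and $F_i(\xi_j)=0$ for $j<i$. The $F_i$ are therefore linearly independent homogeneous polynomials of degree $k$ in $2n$ variables. Hence $r\le\binom{2n+k-1}{k}$.

For the lower bound, let $f$ be a functor of arity at least two, with any further arguments filled by a constant. For a binary word $c=c_1\cdots c_j$, put

$$[c](x)=f(\tau_{c_1},f(\tau_{c_2},\dots f(\tau_{c_j},x)\dots)).$$

For a word $b$ of length $\ell$ with exactly $k$ ones, put

$$P_b=\{[b_1\cdots b_{i-1}0](x):b_i=1\}.$$

Suppose that $b<b'$ lexicographically, with first difference at position $i$. The patterns of $P_b$ from earlier positions also belong to $P_{b'}$. Those from later positions are instances of the pattern of $P_{b'}$ at position $i$. The tree $[b](\tau_0)$ lies in $L(P_{b'})$ but not in $L(P_b)$. Thus $L(P_b)\subsetneq L(P_{b'})$.

Present the sets $T(p)$, $p\in P_b$, in increasing order of $b$. At the end of the stage for $b$, all examples read lie in $L(P_b)$, and the guess contains $L(P_b)$ by Lemma 4. The argument of Proposition 1 shows that the guess defines exactly $L(P_b)$. So the machine makes $\binom\ell k$ different guesses on trees of size $O(\ell)$. □

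## 6 Discussions

Repeated variables leave the order of the number of mind changes unchanged, but they nearly double the exponent of the cost of a guess. The doubling is unconditional for monotone circuits that recognize minimality. For combinatorial algorithms it rests on the clique conjecture.

For unrestricted algorithms we obtain less: Proposition 11 gives only the exponent $k$. Theorem 8 does show what a large improvement would require. An exponent $(2-\varepsilon)k$ for infinitely many $k$ would give, for every $h$ and infinitely many $q$, an $O(v^{(1-\varepsilon/3)q})$ algorithm for $q$-cliques in $h$-uniform hypergraphs. We know of no algorithm whose proportional saving is independent of $h$ in this way.

Two questions remain open. The first is the exact combinatorial exponent of $\mathrm{MINL}_k$ for $k\ge3$, where our bounds differ by at most $2\lceil\sqrt k\rceil$. The tight result for $\mathrm{SEP}_k$ shows that the whole loss comes from excluding pairs within a side. The second is whether algebraic methods can find a minimal union of two tree pattern languages with exponent less than $3$.
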